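# Squaring the Gap of Variational Nested Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational nested Monte Carlo (VNMC) uses a learned proposal to bound the expected information gain (EIG) of an experiment from above. If the proposal has reverse KL divergence $\rho$ from the posterior at some outcome, the gap at that outcome can be arbitrarily close to $\rho$ for any fixed number of inner samples. We construct an upper bound whose gap is at most $\rho-1+e^{-\rho}\le\rho^2/2$. It uses two proposal samples and the parameter that generated the outcome. It requires only that proposal and posterior have the same support and that one-sample VNMC is finite.

We prove that this guarantee is exactly optimal among upper bounds that treat each outcome separately, make a bounded number of adaptive likelihood evaluations, and are exact when the proposal is. We also consider arbitrary black-box algorithms, assuming divergence at most $\rho$ at every outcome and an information density of bounded variance. We find their exact limiting minimax error, which is asymptotic to $\rho^2/16$ for small $\rho$.

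## 1 Introduction

Before committing to a dosing schedule, a sensor layout or a survey question, an experimenter would like to know that no rejected alternative was much more informative. In Bayesian optimal experimental design, a design $d$ is scored by its expected information gain [1],
$$
\mathrm{EIG}(d)=\mathbb E_{p(\theta)p(y|\theta,d)}\left[\log\frac{p(y|\theta,d)}{p(y|d)}\right].
$$
Ruling out a design therefore calls for an upper bound on its EIG.

The evidence $p(y|d)$ is usually intractable. Foster et al. [2] replace it by an importance sampling estimate with a learned proposal, which gives the VNMC upper bound. With one inner sample, the gap is the reverse KL divergence from the proposal to the posterior. The gap vanishes as the inner sample size grows, but not uniformly over proposals. If the proposal neglects part of the posterior, extra samples achieve little until one of them lands there.

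One sample does land there with the correct probability: the parameter $\theta_0$ from which $y$ was simulated. VNMC leaves it out of the evidence estimate, and adding it to the average reverses the inequality [3]. We show how to use $\theta_0$ while keeping an upper bound. At each outcome, our *anchored* bound turns a VNMC gap of $x$ into a gap of at most
$$
g(x)\triangleq x-1+e^{-x},
$$
using twice as many proposal samples. Note that $g\ge0$, and $g(x)\le x^2/2$ for $x\ge0$. The importance weights may have infinite variance.

We then prove that nothing better is possible in the worst case. Table 1 gives exact values for bounds that handle one outcome at a time with a bounded number of adaptive likelihood evaluations. We also determine what black-box algorithms can gain by sharing information between outcomes. When the divergence is uniformly small, they improve the constant, but the error remains quadratic.

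| Bound on EIG | Evaluations besides $\theta_0$ | Known to be at most $r$ | Best worst-case gap | Attained by |
|---|---|---|---|---|
| Upper, evidence estimate ignores $\theta_0$ | any $L\ge1$ | reverse KL | $r$ | VNMC [2] |
| Upper, exact for an exact proposal | $L=1$ | reverse KL | $r$ | VNMC [2] |
| Upper, exact for an exact proposal | any $L\ge2$ | reverse KL | $r-1+e^{-r}$ | anchored bound |
| Lower | any $L\ge0$ | forward KL | $r$ | posterior bound [2, 4] |

*Table 1: Optimal gaps at a single outcome (Theorems 1 and 2).*

## 2 Background

We fix the design and drop it from the notation. Let $q(\theta|y)$ be a proposal. Draw $(\theta_0,y)$ from the model, and then draw $\theta_1,\dots,\theta_L$ independently from $q(\cdot|y)$. Write
$$
w_\ell=\frac{p(\theta_\ell)p(y|\theta_\ell)}{q(\theta_\ell|y)},\qquad \bar w_L=\frac1L\sum_{\ell=1}^Lw_\ell,\qquad Z=p(y).
$$
The VNMC bound and the posterior bound of [2] are
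$$
\mathcal U_{\rm VNMC}(L)=\mathbb E[\log p(y|\theta_0)-\log\bar w_L],\qquad 
\mathcal L_{\rm post}=\mathbb E[\log p(y|\theta_0)-\log w_0].
$$
**Throughout, we assume that proposal and posterior are mutually absolutely continuous and that $\mathcal U_{\rm VNMC}(1)<\infty$.**

Given $y$, the weights $w_1,\dots,w_L$ are independent copies of a positive variable $w$ with mean $Z$. Since $\theta_0$ is a posterior draw, $w_0$ is independent of them and has the size-biased law
$$
\mathbb E[f(w_0)\,|\,y]=\mathbb E[wf(w)\,|\,y]/Z.\tag{1}
$$
Define
$$
\Delta_L(y)=\log Z-\mathbb E[\log\bar w_L|y],\quad 
\rho(y)=\mathrm{KL}\big(q(\cdot|y)\,\|\,p(\cdot|y)\big),\quad 
\kappa(y)=\mathrm{KL}\big(p(\cdot|y)\,\|\,q(\cdot|y)\big).
$$
Then $\mathcal U_{\rm VNMC}(L)-\mathrm{EIG}=\mathbb E\Delta_L(y)$ and $\mathrm{EIG}-\mathcal L_{\rm post}=\mathbb E\kappa(y)$. Jensen's inequality gives $0\le\Delta_L\le\Delta_1=\rho$. Training a proposal with the one-sample VNMC bound minimizes $\mathbb E\rho(y)$, which is why we seek guarantees in terms of $\rho$.

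## 3 Anchored Estimators

Our starting point is the truncated mean $m(s)=\mathbb E[\min(w,s)|y]$. Proposal samples estimate it well, and by (1) the posterior sample measures the fraction of the evidence that truncation removes:
$$
c(s)\triangleq1-m(s)/Z=\mathbb E[(1-s/w_0)_+\,|\,y].\tag{2}
$$
Hence $\log Z\ge\log m(s)+c(s)$, with an error of second order in $c(s)$. It remains to estimate $\log m(s)$ without bias. This becomes possible when the level $s$ is suitably random.

**The anchored bound.** Let $\Pi(s)=\prod_{\ell=1}^L(1-w_\ell/s)_+$ and set
$$
A=\int_0^\infty\Big[(1-1/s)_+^L-\Pi(s)\Big]\frac{ds}s,\qquad 
B=\frac1{w_0}\int_0^{w_0}\Pi(s)\,ds .
$$
We define
$$
\mathcal U_{\rm anc}(L)\triangleq\mathbb E[\log p(y|\theta_0)-A-B],\qquad 
G_L(y)\triangleq\log Z-\mathbb E[A+B\,|\,y],
$$
so that $\mathcal U_{\rm anc}(L)-\mathrm{EIG}=\mathbb EG_L(y)$. The following lemma gives an exact expression for the gap. The results of this section are proved in Appendix A.

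**Lemma 1.** *We have $\log\bar w_L\le A\le\log\bar w_L+1$ and $0\le B\le1$. Let $M_L$ be the maximum of $L$ independent uniform variables on $(0,1)$. For almost every $y$ there is a nonincreasing function $\psi:(0,1)\to[0,\infty)$, not depending on $L$, such that*
$$
\mathbb E[A|y]=\log Z-\mathbb E\psi(M_L),\qquad \mathbb E[B|y]=1-\mathbb Ee^{-\psi(M_L)}.
$$
*In particular, $G_L(y)=\mathbb E\,g(\psi(M_L))$.*

The monotonicity of $\psi$ lets us compare this gap with that of VNMC without any tail assumption.

**Theorem 1.** *For every $L\ge1$ and almost every $y$,*

1. *$0\le G_{L+1}(y)\le G_L(y)\le\Delta_L(y)$;*
2. *$G_{2L}(y)\le g(\Delta_L(y))\le\frac12\Delta_L(y)^2$.*

*In particular,*
$$
\mathrm{EIG}\le\mathcal U_{\rm anc}(2)\le \mathrm{EIG}+\mathbb E\big[\rho(y)-1+e^{-\rho(y)}\big].
$$

The squaring takes place at each outcome. The overall gap is thus controlled by $\mathbb E[\rho(y)^2]$, not by $(\mathbb E\rho(y))^2$.

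**Computation.** For $L=2$, let $w_-\le w_+$ be the ordered proposal weights. Integration gives
$$
A=\log w_+-\frac12\Big(1-\frac{w_-}{w_+}\Big),
$$
$$
B=\mathbf 1_{\{w_0>w_+\}}\left[1-\frac{w_+-w_-+(w_++w_-)\log(w_0/w_+)}{w_0}-\frac{w_+w_-}{w_0^2}\right].
$$
For general $L$, draw independent uniforms $\xi_\ell$ and put $\tilde S=\max_{1\le\ell\le L}w_\ell/\xi_\ell$. Given the weights, $\tilde S$ has distribution function $\Pi$. With $H_L=\sum_{j\le L}1/j$, it follows that
$$
A+B=\mathbb E\big[\log\tilde S+(1-\tilde S/w_0)_+\,\big|\,w_{0:L}\big]-H_L.\tag{3}
$$
A single draw of $\tilde S$ therefore gives an unbiased estimate in $O(L)$ operations, using the same model evaluations as VNMC.

**Annealed weights.** The proofs use only that $w_{1:L}$ are positive and i.i.d. with mean $Z$ and integrable logarithm, and that $w_0$ is an independent size-biased copy. They therefore apply to annealed importance sampling [5], with $w_0$ the weight of a reverse run started at $\theta_0$ [6]. Two forward runs and one reverse run turn a forward gap of $x$ into a gap of at most $g(x)$.

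**A shifted bound.** For $t\in\mathbb R$, let $F_t=A+1+t-e^t(1-B)$, so that $F_0=A+B$. Lemma 1 gives
$$
\log Z-\mathbb E[F_t|y]=\mathbb E\,g(\psi(M_L)-t)\ge0.\tag{4}
$$
Every $t$ thus yields an upper bound on the EIG. For $t\neq0$, the bound is no longer exact when the proposal is.

## 4 Lower bounds

We now ask whether another method could do better. Proofs are in Appendix B.

**One outcome at a time.** A *local estimator with $L$ evaluations* knows the prior and the proposal, and receives $y$, $\theta_0$ and $p(y|\theta_0)$. It may evaluate $p(y|\cdot)$ at up to $L$ further points, chosen adaptively and with arbitrary randomization. It returns an integrable number $F$, and $\log p(y|\theta_0)-F$ is the resulting EIG estimate. This covers importance sampling, annealing, and Markov chains started at $\theta_0$, provided they use a bounded number of likelihood values.

The estimator's *gap* is $|\log p(y)-\mathbb E[F|y]|$. We call the estimator

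- an *upper bound* if $\mathbb E[F|y]\le\log p(y)$ for all models, proposals and outcomes, and a *lower bound* if the reverse inequality always holds;
- *exact* if its gap is zero whenever $q(\cdot|y)$ is the posterior;
- *blind* if $F$ is computed without $\theta_0$ and $p(y|\theta_0)$.

Let $W_\rho(r)$ be the supremum of the gap over models, proposals and outcomes with $\rho(y)\le r$. Define $W_\kappa(r)$ in the same way using $\kappa(y)\le r$.

**Theorem 2.** *Let $r>0$ and consider any local estimator with $L<\infty$ evaluations.*

1. *If it is an exact upper bound, then $W_\rho(r)\ge r-1+e^{-r}$.*
2. *If it is a blind upper bound, then $W_\rho(r)\ge r$.*
3. *If it is an exact upper bound and $L=1$, then $W_\rho(r)\ge r$.*
4. *If it is a lower bound, then $W_\kappa(r)\ge r$.*

*These statements already hold for models with a finite parameter space, a binary outcome and strictly positive likelihoods.*

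By Theorem 1, the single estimator $\mathcal U_{\rm anc}(2)$ attains part 1 for all $r$ at once. Since $\Delta_L\le\rho$, part 1 also shows that $g$ cannot be replaced by a smaller nondecreasing function in Theorem 1, even with many more than $2L$ samples.

Parts 2 and 3 show that both the posterior sample and the second proposal sample are needed. Part 4 shows that the phenomenon is one-sided: in terms of its own gap, $\mathcal L_{\rm post}$ is already optimal.

**Sharing information between outcomes.** A central idea of [2] is to amortize work across outcomes, which Theorem 2 does not cover. We therefore consider arbitrary algorithms that know the prior and the proposal and make $T$ adaptive *calls*. A call either simulates an outcome at a chosen $\theta$ or evaluates the likelihood at a chosen pair $(\theta,y)$. The output need not be a bound.

Fix $r>0$ and $V\ge r^2$. Let $\mathcal M(r,V)$ be the class of models and proposals such that $\rho(y)\le r$ at every outcome and the information density $\log(p(y|\theta_0)/p(y))$ has variance at most $V$. Let $R_T$ be the minimax mean absolute error for the EIG over this class with $T$ calls.

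**Theorem 3.** *Let $\lambda=r/(1-e^{-r})$ and $\sigma(r)=\lambda-1-\log\lambda$. Then*
$$
\tfrac12\sigma(r)\le R_T\le\tfrac12\sigma(r)+O(T^{-1/3}).
$$
*The lower bound holds for every $T$, and the implied constant depends only on $r$ and $V$. The upper bound is attained by averaging $\log p(y|\theta_0)-F_{\log\lambda}-\sigma(r)/2$ over independent draws.*

As $r\to0$, we have $\sigma(r)/2\sim r^2/16$ and $g(r)\sim r^2/2$. Thus the limiting error of the best black-box algorithm is smaller than the worst-case gap of $\mathcal U_{\rm anc}(2)$ by a factor of only eight.

## 5 Convergence rates

Theorems 2 and 3 assume nothing about the upper tail of the weights. With a moment condition, the gap also decays at a definite rate in $L$. For $a>0$, define $K(y)$ by $K(y)^a=\mathbb E[(w/Z)^{1+a}|y]$.

Call a function $F(w_0,\dots,w_L)$ *stable* if it is 1-Lipschitz in the log-weights for the supremum norm. Both $\log\bar w_L$ and $A+B$ are stable. Indeed, each is nondecreasing in every weight and increases by $\log z$ when all weights are multiplied by $z$. For $A+B$, this can be read from (3).

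**Theorem 4.** *For each $a>0$ there are constants $c_a,C_a>0$ with the following properties.*

1. *For every $L\ge2$, $\;G_L(y)\le C_a(1+\rho(y))\,(K(y)/L)^{2a}$.*
2. *For every $L\ge K\ge2$ and every stable $F$, there are a model, proposal and outcome with $\rho(y)\le1$, $K(y)\le K$ and $|\log Z-\mathbb E[F|y]|\ge c_a(K/L)^{2a}$.*

The proof is in Appendix C. To obtain a rate in the total cost, suppose that the information density and $\rho(y)$ have finite second moments, and that $\mathbb E[(1+\rho(y))K(y)^{2a}]<\infty$. By Lemma 1 and Lemma 2 in Appendix A, the variance of the anchored summand is bounded uniformly in $L\ge3$. The average of $N$ summands then has root mean squared error $O(N^{-1/2}+L^{-2a})$.

Taking $N\asymp L^{4a}$ gives the rate $O(T^{-2a/(4a+1)})$ in the cost $T\asymp NL$. For $a=1$ this is $O(T^{-2/5})$, compared with $O(T^{-1/3})$ for VNMC [2, 7], and the estimator is still an upper bound in expectation.

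## 6 Related work

The inner term of VNMC is the **importance weighted bound** of Burda et al. [8]. The **jackknife** of Nowozin [9] reduces its bias to higher order in $1/L$ under moment conditions, but gives up the bound property.

**Multilevel estimators** reach the rate $T^{-1/2}$ under conditions that include more than two moments of the weights [10]. Where those conditions hold, this is better than the cost rate in Section 5. Randomly truncated multilevel and **Taylor series** estimators can be unbiased [11, 12], and the latter also use products of centred weights. They need moment conditions and an unbounded number of evaluations, so they do not conflict with Theorem 2. Li et al. [13] optimize the division of samples between training and evaluation for the posterior and marginal bounds of [2].

The generating parameter is used in **adaptive contrastive estimation** [3], in the bound of Sobolev and Vetrov [14], and in **bidirectional Monte Carlo** and its mutual information versions [6, 15]. In these methods it serves to bound the evidence from above, and hence the EIG from below. We are not aware of earlier work that uses it to square the gap of the opposite bound, or of exact minimax results like Theorems 2 and 3.

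Several of our ingredients are known. Identity (2) is a case of **bridge sampling** [16, 17]. Linearizing a logarithm, as in (4), is standard for mutual information bounds [18]. The variables $w_\ell/\xi_\ell$ appear in **priority sampling** [19]. On the log scale they amount to selection with exponential noise, as in permute-and-flip [20] and exponential-noise best-of-$n$ [21].

Existing **impossibility results** concern lower confidence bounds on mutual information [22] and the sample complexity of estimating a normalizing constant from proposal draws [23]. Our proof of Theorem 2 uses the symmetrization method of Minsky and Papert [24]. Our proof of Theorem 3 uses a collision argument familiar from entropy estimation [25]. The constant $e^{\sigma(r)}$ is Specht's ratio [26] at $e^r$.

## 7 Examples

Both examples are analytic.

**A dropped mode.** Foster et al. [2, Appendix G] point out that reverse KL training can drop modes. Suppose that $w=1$ except on a region of posterior mass $c$, where $w=b$. That region has proposal mass $\varepsilon=O(1/b)$, and $Z=(1-\varepsilon)/(1-c)$. Since $0\le\mathbb E\log\bar w_L\le L\varepsilon\log b$, the VNMC gap tends to $-\log(1-c)$ as $b\to\infty$, for every fixed $L$.

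By Theorem 1, $G_2\le-\log(1-c)-c$ for every $b>1$. For $c=0.1$, these two values are about $0.105$ and $0.0054$.

**A mean-field proposal.** Consider a linear Gaussian model with two parameters and posterior correlation $\gamma$. The diagonal Gaussian proposal that minimizes one-sample VNMC has $\rho(y)=-\frac12\log(1-\gamma^2)$ at every outcome. Its weights have infinite variance when $|\gamma|\ge1/2$.

At $\gamma=1/2$, the one-sample VNMC gap is about $0.144$. The gap of $\mathcal U_{\rm anc}(2)$ is below $0.01$.

## 8 Discussion

Every simulated outcome comes with one exact posterior sample. We have shown that this sample squares the gap of the VNMC bound at each outcome, and that $r-1+e^{-r}$ is the best guarantee available to an exact local upper bound.

The gain is largest for proposals that are already reasonably good. At equal sample size, Lemma 1 limits it to two nats. Our lower bounds are black-box statements, so methods that exploit smoothness or log-concavity may do better on such models. Finally, the anchored bound needs $(\theta_0,y)$ to be an exact draw from the model used in the weights. This requires care in sequential experiments with approximate inference.

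## A Details for anchored estimators

All expectations in this appendix are conditional on an outcome $y$ with $\rho(y)<\infty$. Then $\mathbb E|\log w|<\infty$. We use the following identity for positive variables $X,X'$ with integrable logarithms:
$$
\int_0^\infty\big[\mathbb P(X'\le s)-\mathbb P(X\le s)\big]\frac{ds}s=\mathbb E\log X-\mathbb E\log X'.\tag{5}
$$
The variable $1/(1-M_L)$ has distribution function $(1-1/s)_+^L$, and its logarithm has mean $H_L$.

### A.1 Proof of Lemma 1

We begin with the pointwise bounds. Since $0\le\Pi\le1$, we have $0\le B\le1$. The union bound and the AM–GM inequality give
$$
(1-L\bar w_L/s)_+\le\Pi(s)\le(1-\bar w_L/s)_+^L .
$$
For fixed weights, the outer expressions are the distribution functions of $L\bar w_L/(1-M_1)$ and $\bar w_L/(1-M_L)$. By (5),
$$
\log\bar w_L\le A\le\log\bar w_L+1+\log L-H_L\le\log\bar w_L+1 .
$$

Next, let
$$
u(s)=\mathbb E(1-w/s)_+=1-m(s)/s.
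$$
This function is continuous, increases from $0$ to $1$, and is strictly increasing wherever it is positive. It therefore has an increasing inverse $u^{-1}$ on $(0,1)$. Define
$$
\psi(v)=\log\frac{Z}{m(u^{-1}(v))}.
$$
Since $m$ is nondecreasing and $0<m\le Z$, the function $\psi$ is nonnegative and nonincreasing.

Let $S=u^{-1}(M_L)$, independent of the weights. Then
$$
\mathbb P(S\le s)=u(s)^L=\mathbb E\Pi(s),\qquad S(1-M_L)=m(S)=Ze^{-\psi(M_L)}.\tag{6}
$$
We have $\Pi(s)\le\mathbf 1_{\{w_1<s\}}$ and $1-\Pi(s)\le L\bar w_L/s$. Hence
$$
\int_0^1\mathbb E\Pi(s)\frac{ds}s\le\mathbb E|\log w|,\qquad \int_1^\infty\mathbb E[1-\Pi(s)]\frac{ds}s\le LZ .
$$
These bounds show that $\log S$ is integrable and justify Fubini's theorem in the definition of $A$. By (5) and (6),
$$
\mathbb EA=\mathbb E\log S+\mathbb E\log(1-M_L)=\log Z-\mathbb E\psi(M_L).
$$
Finally, $w_0$ is independent of $\Pi$, so (2) and (6) give
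$$
\mathbb EB=\mathbb E\left[\frac1{w_0}\int_0^{w_0}\mathbb P(S\le s)\,ds\right]=\mathbb E(1-S/w_0)_+=1-\mathbb Ee^{-\psi(M_L)}.\qquad\square
$$

### A.2 Proof of Theorem 1

Let $\delta=\mathbb E\psi(M_L)$. Since $A\ge\log\bar w_L$, Lemma 1 gives $\delta\le\Delta_L$. On $[0,\infty)$, the function $g$ is increasing and satisfies $0\le g(x)\le x$. Part 1 follows because $\psi$ is nonincreasing and $M_L$ is stochastically increasing in $L$.

For part 2, put $\chi(v)=\psi(v^{1/L})$. The variable $M_L^L$ is uniform, and $M_{2L}^L$ has density $2v$. Therefore
$$
\delta=\int_0^1\chi(v)\,dv,\qquad G_{2L}=\int_0^12v\,g(\chi(v))\,dv.
$$
If $\delta=0$, then $G_{2L}=0$, so assume that $\delta>0$.

Since $\chi$ is nonnegative and nonincreasing, there is a measure $\nu$ on $(0,1]$ with $\chi(v)=\nu((v,1])$ for almost every $v$. It satisfies $\int x\,\nu(dx)=\delta$. Let $X$ have law $x\,\nu(dx)/\delta$. Then $\chi$ is a mixture of step functions:
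$$
\chi(v)=\mathbb E\big[(\delta/X)\mathbf 1_{\{v<X\}}\big]\quad\text{for almost every }v.
$$
As $g$ is convex and $g(0)=0$, Jensen's inequality gives
$$
G_{2L}\le\int_0^12v\,\mathbb E\big[g(\delta/X)\mathbf 1_{\{v<X\}}\big]dv=\mathbb E\big[X^2g(\delta/X)\big].
$$
The function $g(x)/x^2=\int_0^1(1-\tau)e^{-\tau x}d\tau$ is decreasing and is at most $1/2$ for $x>0$. Since $X\le1$, it follows that
$$
X^2g(\delta/X)\le g(\delta)\le g(\Delta_L)\le\Delta_L^2/2.\qquad\square
$$

### A.3 A variance bound

**Lemma 2.** *For $L\ge3$, we have $\mathbb E[\log^2(\bar w_L/Z)|y]\le C(1+\rho(y))^2$, where $C$ is an absolute constant.*

*Proof.* Rescale so that $Z=1$. Since $(\log_+x)^2\le x$, the positive part of the logarithm contributes at most $1$.

For the negative part, let $X_\ell=\log_+(1/w_\ell)$. Then $\mathbb EX_\ell=\rho+\mathbb E\log_+w\le\rho+1$. The function $h(x)=(\log_+(1/x))^2$ is convex. Writing $\bar w_L$ as the average of the means of all triples, we obtain
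$$
\mathbb Eh(\bar w_L)\le\mathbb Eh(\bar w_3)\le\mathbb E\Big(\log3+\min_{\ell\le3}X_\ell\Big)^2 .
$$
Markov's inequality and independence give $\mathbb P(\min_{\ell\le 3} X_\ell>x)\le((\rho+1)/x)^3$. The minimum therefore has second moment at most $3(\rho+1)^2$. $\square$

## B Details for lower bounds

### B.1 Proof of Theorem 2

Let $W$ be the relevant worst-case gap. We may assume that it is finite.

**The models.** Fix $b>e^r$. Let the prior and proposal be uniform on $\{1,\dots,n\}$. For a subset $H$, let $p(y=1|\theta)$ equal $1/2$ on $H$ and $1/(2b)$ elsewhere. We consider the outcome $y=1$.

Multiplying the weights by $2b$ and adding $\log 2b$ to $F$ leaves the gap unchanged. We may thus take $w=b$ on $H$ and $w=1$ elsewhere. With $\varepsilon=|H|/n$, we have $Z=1+\varepsilon(b-1)$ and
$$
\rho=\log Z-\varepsilon\log b\le\min\{\log Z,\ (1-\varepsilon)\log b\},\tag{7}
$$
$$
\kappa=\frac{\varepsilon b}Z\log b-\log Z\le\min\{\varepsilon b\log b,\ \log(1/\varepsilon)\}.\tag{8}
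$$
Call a nondegenerate interval of values of $\varepsilon$ *feasible* if the relevant divergence is at most $r$ throughout it. In parts 1–3, the interval $J=[1-r/\log b,1]$ is feasible. In part 4, we use the feasible interval $J=[e^{-r},1]$.

**Reduction to a polynomial.** We have
$$
Z\,\mathbb EF=\frac1n\sum_{\theta_0}w(\theta_0)\,\mathbb E[F|\theta_0].
$$
Fix $\theta_0$ and the estimator's internal randomness. Then $w(\theta_0)F$ is computed by a decision tree that reads at most $L+1$ of the bits $\mathbf 1_{\{\theta\in H\}}$. It is therefore a multilinear polynomial of degree at most $L+1$ in these bits. Taking expectations, so is $Z\,\mathbb EF$.

Now average over all sets $H$ of size $\varepsilon n$. A monomial of degree $j$ averages to $\prod_{i=0}^{j-1}(\varepsilon n-i)/(n-i)$. The average of $Z\,\mathbb EF$ is thus a polynomial $Q_n(\varepsilon)$ of degree at most $L+1$.

At the points of the grid $\{0,1/n,\dots,1\}$ that lie in $J$, we have $|Q_n|\le b(\log b+W)$. Let $n$ run through the factorials, so that every rational in $[0,1]$ is eventually a grid point. Interpolation at $L+2$ rational points of $J$ shows that the coefficients of $Q_n$ remain bounded. A subsequence therefore converges to a polynomial $Q$ of degree at most $L+1$. By continuity,
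$$
|\log Z-Q(\varepsilon)/Z|\le W\quad\text{on every feasible interval.}\tag{9}
$$
In the same way, $Q\le Z\log Z$ on $[0,1]$ for an upper bound, and $Q\ge Z\log Z$ for a lower bound.

For an exact upper bound, the choices $H=\emptyset$ and $H=\{1,\dots,n\}$ determine $Q$ at the endpoints. Comparing $Q$ with $Z\log Z$ near zero then bounds its derivative:
$$
Q(0)=0,\qquad Q(1)=b\log b,\qquad Q'(0)\le b-1.\tag{10}
$$
From now on we let $b\to\infty$ with $L$, $r$ and $W$ fixed.

**Part 1.** On $J$ we have $|Q|=O(b\log b)$, and $J$ has length $r/\log b$. Lagrange interpolation at $L+2$ equally spaced points of $J$ shows that every coefficient of $Q$ is $O(b\log^{L+2}b)$.

Take $\varepsilon=(e^r-1)/(b-1)$, so that $Z=e^r$. By (7), the interval $[0,\varepsilon]$ is feasible. By (10),
$$
Q(\varepsilon)\le(b-1)\varepsilon+O(\varepsilon^2b\log^{L+2}b)=e^r-1+o(1).
$$
Now (9) gives $W\ge r-1+e^{-r}-o(1)$.

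**Part 2.** For a blind estimator, the same reduction applies to $\mathbb EF$ itself. It produces a polynomial $P$ of degree at most $L$, with $P(0)\le0$ and $|\log Z-P|\le W$ on feasible intervals. Interpolation on $J$ shows that its coefficients are $O(\log^{L+1}b)$. At the value of $\varepsilon$ used in part 1, we get $P(\varepsilon)\le o(1)$. Hence $W\ge r-o(1)$.

**Part 3.** Here $Q$ has degree at most two, so (10) gives
$$
Q(\varepsilon)=Q'(0)\,\varepsilon(1-\varepsilon)+\varepsilon^2b\log b\le\varepsilon b\,(1-\varepsilon+\varepsilon\log b).
$$
Take $\varepsilon=1-r/\log b$. Since $Z\ge\varepsilon b$, (9) yields
$$
W\ge\log(\varepsilon b)-(1-\varepsilon)-\varepsilon\log b=r+\log\varepsilon-(1-\varepsilon)=r-o(1).
$$

**Part 4.** The interval $J$ no longer depends on $b$. By (9), $Q(\varepsilon)/(b\log b)\to\varepsilon$ uniformly on $J$. Since the degrees are bounded, the coefficients converge as well.

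Take $\varepsilon=r/(b\log b)$. By (8), the interval $[0,\varepsilon]$ is feasible. Since $Q(0)\ge0$, we get $Q(\varepsilon)\ge r-o(1)$, while $Z\to1$. Now (9) gives $W\ge r-o(1)$. $\square$

### B.2 Proof of Theorem 3

**Upper bound.** Let $t=\log\lambda$. Since $r+\lambda e^{-r}=\lambda$, we have $g(-t)=g(r-t)=\sigma(r)$. Convexity and $g'\le1$ imply that
$$
g(x-t)\le\sigma(r)+(x-r)_+\qquad\text{for all }x\ge0 .
$$
The function $\psi$ is nonincreasing with $\int_0^1\psi\le\rho(y)\le r$, so $\psi(v)\le r/v$. Since $\mathbb E[1/M_L]=L/(L-1)$, (4) gives
$$
0\le\log Z-\mathbb E[F_t|y]\le\sigma(r)+\frac r{L-1}.
$$
The estimator in the theorem thus has absolute bias at most $\sigma(r)/2+r/(L-1)$.

By Lemma 1, $F_t-\log\bar w_L$ is bounded by a constant depending on $r$. By Lemma 2, the summands therefore have variance bounded in terms of $r$ and $V$ when $L\ge3$. Each summand costs $L+2$ calls. Taking $L\asymp T^{1/3}$ and averaging $\lfloor T/(L+2)\rfloor$ summands proves the upper bound.

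**Two ensembles of models.** Fix $0<r'<r$ and set
$$
\alpha=\frac{1-e^{-r'}}{r'}\in(e^{-r'},1),\qquad \beta=\frac{1-\alpha}{\alpha(e^{r'}-1)}\in(0,1),\qquad k=\lceil\beta n\rceil ,
$$
with $n$ large enough that $k>T^2$. The outcome space is $\{1,\dots,n\}$. There are two kinds of parameter values:

- $v_1,\dots,v_n$, each with prior mass $\alpha/n$, where $v_i$ produces the outcome $i$;
- $h_1,\dots,h_{nk}$, each with prior mass $(1-\alpha)/(nk)$, where $h_j$ produces the outcome $f(j)$.

The proposal at $y$ is the point mass at $v_y$. We restore full support below.

In ensemble I, $f$ is uniform among maps onto $\{1,\dots,n\}$ with fibres of equal size. Then $p(y)=1/n$, $\rho(y)=-\log\alpha<r'$ and $\mathrm{EIG}=\log n$.

In ensemble II, we first choose a uniformly random set $D$ of $k$ outcomes. We then take $f$ uniform among maps onto $D$ with fibres of equal size. Now $p(y)=\alpha/n$ off $D$, while on $D$,
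$$
p(y)=\frac\alpha n+\frac{1-\alpha}k\le\frac{\alpha e^{r'}}n,
$$
with asymptotic equality as $n\to\infty$. Hence $\rho(y)=\log(np(y)/\alpha)\le r'$. The EIG is the entropy of $y$, namely
$$
\log(n/\alpha)-r'\beta\alpha e^{r'}+o(1)=\log n-\Big(\frac1\alpha-1-\log\frac1\alpha\Big)+o(1)=\log n-\sigma(r')+o(1).
$$
In both ensembles, the information density lies in an interval of length $r'$. Its variance is therefore at most $r'^2/4<V$.

Now mix both the likelihood and the proposal with uniform distributions, giving the uniform components weight $\eta$. For fixed $n$, the EIG, the variance and each $\rho(y)$ converge to the values above as $\eta\to0$, because the new terms are $O(\eta\log^2\eta)$. For sufficiently small $\eta=\eta(n)$, all the models lie in $\mathcal M(r,V)$, and the two EIG values still differ by $\sigma(r')+o(1)$. The prior and proposal are the same in every model.

**Indistinguishability.** Each call can be answered using at most one value of $f$ and independent randomness. We may therefore assume that the algorithm reads $f$ at exactly $T$ distinct arguments.

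For any fixed list of $T$ distinct arguments, the values of $f$ are distinct with probability at least $1-T^2/k$ in either ensemble. By symmetry, all lists of distinct values are equally likely. Once the algorithm's randomness is fixed, its arguments are determined by the previous answers. Hence each list of distinct answers has probability at least
$$
\frac{1-T^2/k}{n(n-1)\cdots(n-T+1)}
$$
under both ensembles.

The two laws of the output thus have common mass at least $1-T^2/k$. By the triangle inequality, the two average risks sum to at least $(1-T^2/k)(\sigma(r')+o(1))$. Letting $n\to\infty$ and then $r'\uparrow r$ gives $R_T\ge\sigma(r)/2$. $\square$

## C Details for convergence rates

### C.1 Proof of Theorem 4, part 1

Fix $y$ and rescale so that $Z=1$. Then $c(s)=\mathbb E(w-s)_+\le(K/s)^a$. Put $s_0=2^{1/a}K$ and let $S$ be as in (6). We split $G_L=\mathbb Eg(\psi(M_L))$ according to whether $S\ge s_0$.

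If $S\ge s_0$, then $c(S)\le1/2$ and $1/S=(1-M_L)/m(S)\le2(1-M_L)$. Therefore
$$
g(\psi(M_L))=-\log(1-c(S))-c(S)\le c(S)^2\le\big(2K(1-M_L)\big)^{2a}.
$$
Since $\mathbb P(1-M_L>v)\le e^{-Lv}$, this event contributes at most $\Gamma(1+2a)(2K/L)^{2a}$.

If $S<s_0$, then $M_L<u(s_0)\le1-1/(2s_0)$. Write $M_L=\max_\ell\xi_\ell$. Then $g(\psi(M_L))\le\psi(\xi_1)$, and the event requires $\xi_2,\dots,\xi_L<u(s_0)$. By independence, it contributes at most
$$
\rho\,u(s_0)^{L-1}\le\rho\,e^{-L/(4s_0)}\le C_a\,\rho\,(K/L)^{2a}.\qquad\square
$$

### C.2 Proof of Theorem 4, part 2

Let $b=100L$, $x=\frac12(1-2^{-a})(K/(2b))^a\le\frac12$ and $\varepsilon=x/b$. For $\tau\in[0,1]$, let $w$ take the values $1$, $b$ and $2b$ with probabilities $1-\varepsilon$, $\varepsilon(1-\tau)$ and $\varepsilon\tau$. Up to a common rescaling, which preserves stability, this law arises from a binary outcome with likelihood $w/(4b)$ and the prior as proposal.

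We have $Z=1-\varepsilon+x(1+\tau)\in[1,2]$. Hence $\rho\le\log2$ and
$$
\mathbb E(w/Z)^{1+a}\le1+2x(2b)^a\le K^a.
$$

Let $h_z(\tau)=\mathbb EF(z,w_1,\dots,w_L)$. Differentiating in $\tau$ replaces the law of one coordinate by the signed measure $\varepsilon(\delta_{2b}-\delta_b)$. Stability therefore gives
$$
|h_z'|\le L\varepsilon\log2\le x/100,\qquad |h_z''|\le2(L\varepsilon)^2\log2\le2(x/100)^2.
$$
By (1),
$$
Q(\tau)\triangleq Z\,\mathbb EF=(1-\varepsilon)h_1+x(1-\tau)h_b+2x\tau h_{2b}.
$$
It follows that $|Q''|\le4(x/100)^2+6x^2/100\le x^2/10$, whereas $(Z\log Z)''=x^2/Z\ge x^2/2$.

The function $E=Z\log Z-Q$ thus satisfies $E''\ge 2x^2/5$, and so
$$
E(0)-2E(1/2)+E(1)\ge x^2/10.
$$
At one of these three points, $|E|\ge x^2/40$. At that point,
$$
|\log Z-\mathbb EF|=|E|/Z\ge x^2/80=c_a(K/L)^{2a}.\qquad\square
$$
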